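\documentclass[reqno]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{{\bf 1}}
\newcommand{\m}{\mathrm{med}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Sn}{\mathcal{S}^{n-1}_0}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Convergence and Sharp Rates for Adaptive Total Variation Algorithms\\ for the Balanced Cut of a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive algorithm of Bresson, Laurent, Uminsky and von Brecht for the balanced cut stops each inner total variation minimization once the energy has decreased enough. Its theory leaves open whether the iterates converge, and shows that limit points are critical only under a semigroup assumption that excludes primal-dual solvers and ADMM. We settle both questions. The critical point property holds for primal-dual and dual solvers, with an $O(1/k)$ rate and, for integer weights, an explicit bound on the time needed to find an exactly critical cut. It can fail for ADMM. The iterates may oscillate forever, but they converge for generic weights, and on every graph if the solver satisfies a complementarity condition. We then change one term of the stopping condition. With this change the whole sequence converges linearly to a critical point, on every graph and for all of these solvers, including ADMM if its output is read from the multiplier. The asymptotic ratio is at most $1-\theta$, where $\theta$ is the parameter of the stopping condition, and this ratio is attained.
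\end{abstract}

\section{Introduction}

Total variation relaxations have become a standard tool for partitioning graphs \cite{SB10,HB10,BLUV12,BLUV13,JSH13,CSZ15,SY24,LFT26}. Consider a connected graph with vertex set $V=\{1,\dots,n\}$ and positive edge weights $w_e$. The total variation of $f:V\to\R$ is
\[
\|f\|_{TV}=\sum_{e=\{i,j\}}w_e|f_i-f_j|.
\]
Let $\Cut(S)$ be the weight of the edges that leave $S$. The Balanced Cut problem and its exact relaxation are
\begin{align}
&\text{Minimize}\quad \cC(S):=\frac{\Cut(S)}{\min(|S|,|S^c|)} &&\text{over all } \emptyset\ne S\subsetneq V,\\
&\text{Minimize}\quad E(f):=\frac{\|f\|_{TV}}{\|f-\m(f)\ones\|_1} &&\text{over all non-constant } f\in\R^n.
\end{align}
The method of \cite{BLUV12} decreases $E$ by solving one total variation denoising problem per step. In practice this inner problem is only solved approximately, and Bresson, Laurent, Uminsky and von Brecht \cite{BLUV13} proposed the adaptive version shown in Algorithm \ref{alg}. Here $\|\cdot\|$ is the Euclidean norm, and $\partial_0\|f\|_1$ is the set of mean-zero subgradients of the $\ell_1$ norm at $f$.

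\begin{algorithm}[h]
\caption{The adaptive TV algorithm}\label{alg}
\begin{algorithmic}
\STATE Choose $f^0$ with $\m(f^0)=0$ and $\|f^0\|=1$, and choose $\theta\in(0,1)$.
\FOR{$k=0,1,2,\dots$}
\STATE Choose $v^k\in\partial_0\|f^k\|_1$ and put $g^k=f^k+v^k$.
\STATE Run a solver for $H^k=\arg\min_u\{\|u\|_{TV}+\frac{E(f^k)}2\|u-g^k\|^2\}$ until an iterate $h^k$ meets the stopping condition.
\STATE Put $h^k_0=h^k-\m(h^k)\ones$ and $f^{k+1}=h_0^k/\|h^k_0\|$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

They use one of the two stopping conditions
\begin{align}
E(f^k)\,\|h^k-\m(h^k)\ones\|_1-\|h^k\|_{TV}&>\theta\,E(f^k)\,\|h^k-f^k\|^2, \label{S1}\\
E(f^k)\,\ip{v^k}{h^k}-\|h^k\|_{TV}&>\theta\,E(f^k)\,\|h^k-f^k\|^2, \label{S2}
\end{align}
with $\theta=0.99$. They prove that either $\{f^k\}$ converges or its limit points form a continuum. They also prove that the limit points are critical, provided that the inner solver converges, depends continuously on its data, and has the \emph{semigroup property} that each primal iterate determines the next. As they point out, the last assumption fails for ADMM and for primal-dual methods, such as the Chambolle--Pock method \cite{CP11} used in their experiments. They leave these cases open.

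Much of the later theory concerns exact inner steps. This is so for the analyses in \cite{JSH13,CSZ15} and for the Kurdyka--{\L}ojasiewicz theory of fractional programs in \cite{BDL22}. It is also so for the iterations of \cite{SY24,LFT26}, which replace the denoising step by a closed formula and by a linear program, respectively. For inexact steps, Yang, Kong, Zhang and Hu \cite{YKZH25} prove convergence of the whole sequence for a broad class of fractional programs. Their method follows a prescribed summable sequence of tolerances and need not be monotone, and its rate depends on the tolerances and on a {\L}ojasiewicz exponent. Ge, Jiang and Wu \cite{GJW26} adapt the tolerance and reach a stronger kind of stationarity than ours, along a subsequence, by scanning the active pieces of the denominator. Neither work treats \eqref{S1} or \eqref{S2}.

In this paper we determine what these two conditions guarantee. We also give a variant of \eqref{S2}, no more expensive to check, under which the whole sequence converges at an asymptotic rate that depends on neither the graph nor the solver.

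\section{The Proposed Stopping Condition}

We start from two observations. The first is that the primal iterates of most solvers have the form
\begin{equation}\label{rep0}
h^k=f^k+a_k\left(v^k-\frac{D^Tp^k}{E(f^k)}\right),\qquad |p^k_e|\le w_e,
\end{equation}
where $D$ is the incidence matrix of the graph and $a_k\in(0,1]$ is a known scalar. Dual methods have $a_k=1$. For the Chambolle--Pock method, $p^k$ is a weighted average of the past dual iterates. A short step therefore exhibits a feasible flow that almost proves $f^k$ critical.

The second observation is that the exact solution satisfies an identity,
\begin{equation}\label{identity}
E(f^k)\ip{v^k}{H^k}-\|H^k\|_{TV}=E(f^k)\ip{H^k-f^k}{H^k}.
\end{equation}
The inner product on the right equals $\|H^k-f^k\|^2+\ip{H^k-f^k}{f^k}$. Condition \eqref{S2} retains only the first term. The second is nonnegative, and near a limit it is the dominant one. We propose to keep it, and to stop when
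\begin{equation}\label{S3}
E(f^k)\,\ip{v^k}{h^k}-\|h^k\|_{TV}>\frac{\theta}{a_k}\,E(f^k)\,\ip{h^k-f^k}{h^k}.
\end{equation}

For solvers of the form \eqref{rep0}, with no continuity or semigroup assumption, we obtain the following.
\begin{enumerate}
\item \underline{Critical Points}: Under the original conditions \eqref{S1} and \eqref{S2}, the iterates approach the critical set at the rate $O(1/k)$ (Theorem \ref{thm:crit}). For integer weights of maximal weighted degree $\Delta$, thresholding gives an exactly critical cut at all but $O(\Delta^2n^{7/2})$ iterations (Theorem \ref{thm:poly}).
\item \underline{Convergence}: Under the original conditions the whole sequence converges for generic weights. It converges for all weights if the solver saturates the edges that carry large jumps, a property that can always be enforced (Theorem \ref{thm:conv}).
\item \underline{Linear Rate}: Under \eqref{S3} the whole sequence converges with no further hypothesis. The energy error obeys $\eps_{k+1}\le(1-\theta)\eps_k+O(\eps_k^2)$, and the error in $f^k$ is $O(\eps_k)$ (Theorem \ref{thm:rate}). For $\theta=0.99$ this amounts, asymptotically, to two digits per outer iteration.
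\item \underline{Sharpness}: Under the original conditions ADMM can converge to a non-critical point, and a continuum of limit points can occur even under all three assumptions of \cite{BLUV13}. The rates $1/k$ and $1-\theta$ are both attained (Section \ref{sec:ex}).
\end{enumerate}

Condition \eqref{S3} can be rewritten as a relative bound on a duality gap; see \eqref{gapform}. Tests of this kind are well established. The closest one we know is that of Bonettini, Loris, Porta and Prato \cite{BLPP16}, and \cite{YHT24,MRV26} use relative tests for difference-of-convex problems. Our contribution here is the convergence theorem with its universal ratio, in which $1-\theta$ plays the part of the forcing term of an inexact Newton method \cite{DES82}.

\section{Notation and Properties of the Adaptive Algorithm}

We first fix notation and verify \eqref{rep0} for the usual solvers. We then analyze the original stopping conditions.

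\subsection{Notation}

Write $T(f)=\|f\|_{TV}$, $B(f)=\|f-\m(f)\ones\|_1$, $b(A)=\min(|A|,|A^c|)$ and $x(A)=\sum_{i\in A}x_i$. Orient the edges and put $(Df)_e=f_i-f_j$ for $e=(i,j)$. Let $\cP=\{p:|p_e|\le w_e\text{ for all }e\}$, and let $\Pi$ be the projection onto $\cP$. Then
\[
T(f)=\max\{\ip{q}{f}:q\in D^T\cP\},\qquad B(f)=\max\{\ip vf:\|v\|_\infty\le1,\ v(V)=0\},
\]
and $\partial T(f)$ and $\partial B(f)$ are the sets of maximizers. If $\m(f)=0$ then $\partial B(f)=\partial_0\|f\|_1$. As in \cite{BLUV13}, a non-constant $f$ is \emph{critical} if $E(f)v\in\partial T(f)$ for some $v\in\partial B(f)$. This is a first-order condition and does not assert local minimality. Since $\ip{E(f)v}{f}=T(f)$ holds automatically,
\begin{equation}\label{crit}
f\text{ is critical}\quad\Longleftrightarrow\quad E(f)v\in D^T\cP\ \text{ for some }v\in\partial B(f).
\end{equation}
We call a set $S$ critical if $\ones_S$ is.

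The \emph{level sets} of $f$ are the sets $\{f>t\}$ other than $\emptyset$ and $V$. They form a chain $\cL(f)$. The \emph{jump} of $f$ at $A\in\cL(f)$ is $\alpha_A=\min_Af-\max_{A^c}f$. We use the coarea formulas
\begin{equation}\label{coarea}
f=(\min f)\ones+\sum_{A\in\cL(f)}\alpha_A\ones_A,\qquad T(f)=\sum_{A\in\cL(f)}\alpha_A\Cut(A),\qquad B(f)=\sum_{A\in\cL(f)}\alpha_Ab(A).
\end{equation}
They show that a mean-zero $v$ with $\|v\|_\infty\le1$ lies in $\partial B(f)$ exactly when $v(A)=b(A)$ for all $A\in\cL(f)$. They also show that a \emph{best level set} $S$, meaning a minimizer of $\cC$ over $\cL(f)$, has $\cC(S)\le E(f)$. In particular $E\ge\min\cC>0$.

Let $\Sn=\{f:\|f\|=1,\ \m(f)=0\}$. For non-constant $x$, let $N(x)\in\Sn$ be the normalization of $x-\m(x)\ones$. The map $N$ is locally Lipschitz. Let $Q$ be the orthogonal projection onto mean-zero vectors. For $f\in\Sn$,
\begin{equation}\label{norms}
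1\le B(f)\le\sqrt n,\qquad 1/\sqrt2\le\|Qf\|\le1.
\end{equation}
The lower bound on $\|Qf\|$ follows from $|f(V)|\le B(f)\le\|Qf\|_1\le\sqrt n\|Qf\|$ and $1=\|Qf\|^2+f(V)^2/n$.

\subsection{Properties of the Inner Solvers}

Within one outer iteration we drop the index $k$ and write $\lambda=E(f)$. The following assumption is in force until the end of Section \ref{sec:rate}.

\begin{assumption}\label{A1}{\rm (Dual Representation)}
There is a constant $\underline a>0$ such that, in every outer iteration, the solver produces iterates
\[
u^{(m)}=f+a^{(m)}r^{(m)},\qquad r^{(m)}=v-D^Tp^{(m)}/\lambda,\qquad p^{(m)}\in\cP,\qquad \underline a\le a^{(m)}\le1\qquad(m\ge1),
\]
with $u^{(m)}\to H$ and $a^{(m)}\to1$ as $m\to\infty$.
\end{assumption}

This assumption neither implies nor follows from those of \cite{BLUV13}, but it covers every solver named there, with one proviso for ADMM. In each case the convergence $u^{(m)}\to H$ is classical, and only the representation needs checking.

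\emph{Dual methods.} Uzawa's method, dual forward-backward splitting and dual FISTA \cite{BT09} return $g-D^Tp^{(m)}/\lambda$ with $p^{(m)}\in\cP$. Thus $a^{(m)}=1$.

\emph{Primal-dual methods.} The plain and accelerated methods of \cite{CP11} start from $u^{(0)}=\bar u^{(0)}=f$ and an arbitrary dual vector $q^{(0)}$. They iterate
\begin{equation}\label{CP}
q^{(m+1)}=\Pi\big(q^{(m)}+\sigma_mD\bar u^{(m)}\big),\qquad u^{(m+1)}=(1-t_m)u^{(m)}+t_m\big(g-D^Tq^{(m+1)}/\lambda\big),
\end{equation}
where $t_m=\tau_m\lambda/(1+\tau_m\lambda)$ and $\bar u^{(m)}$ is an extrapolation. Subtracting $f$ gives
\[
u^{(m+1)}-f=(1-t_m)(u^{(m)}-f)+t_m\big(v-D^Tq^{(m+1)}/\lambda\big).
\]
By induction the representation holds with $a^{(m)}=1-\prod_{j<m}(1-t_j)$ and with $p^{(m)}$ a convex combination of $q^{(1)},\dots,q^{(m)}\in\cP$. The step $\tau_m$ is constant or of order $1/m$, so $a^{(m)}\to1$. Moreover $a^{(m)}\ge t_0$, so it suffices that $\tau_0$ stay bounded away from zero over the outer iterations. Subgradient descent from $f$ has the same primal update with $t_m=\tau_m\lambda$, and is covered for the usual diminishing steps with $\tau_m\lambda\le1$.

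\emph{ADMM.} With the splitting $z=Du$ and a penalty $\rho>0$, this method \cite{EB92,GO09} reads
\begin{equation}\label{ADMM}
\begin{gathered}
(\lambda I+\rho D^TD)\,\tilde u^{(m+1)}=\lambda g+D^T(\rho z^{(m)}-p^{(m)}),\\
p^{(m+1)}=\Pi\big(p^{(m)}+\rho D\tilde u^{(m+1)}\big),\qquad z^{(m+1)}=D\tilde u^{(m+1)}+(p^{(m)}-p^{(m+1)})/\rho.
\end{gathered}
\end{equation}
The multipliers lie in $\cP$ and converge to a dual solution. Assumption \ref{A1} therefore holds if we return $g-D^Tp^{(m)}/\lambda$ in place of $\tilde u^{(m)}$. Section \ref{sec:ex} shows what can go wrong with $\tilde u^{(m)}$.

\medskip
We next check that the inner loop stops. Every $r=v-D^Tp/\lambda$ with $p\in\cP$ has mean zero and satisfies
\begin{equation}\label{pos}
\lambda\ip rf=T(f)-\ip{D^Tp}f\ge0.
\end{equation}
For $h=f+ar$, the right side of \eqref{S3} is $\theta\lambda\ip rh$, and $\ip rh=\ip rf+a\|r\|^2\ge\|h-f\|^2$. Since also $\ip vh\le B(h)$,
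\[
\eqref{S3}\ \Longrightarrow\ \eqref{S2}\ \Longrightarrow\ \eqref{S1}.
\]
Substituting $\lambda v=\lambda r+D^Tp$ turns \eqref{S3} into
\begin{equation}\label{gapform}
T(h)-\ip{D^Tp}h<(1-\theta)\lambda\ip rh.
\end{equation}
The optimality condition $\lambda(g-H)\in\partial T(H)$ gives \eqref{identity}, and it shows that \eqref{pos} applies to $r=H-f$. Both sides of \eqref{identity} are thus at least $\lambda\|H-f\|^2$. If $H\ne f$, it follows that all three conditions hold for large $m$. If $H=f$, then $f$ is critical and, following \cite{BLUV13}, we regard the run as finished.

We write $a_k,r^k,p^k$ for the data of the accepted iterate $h^k$, and $\lambda_k=E(f^k)$. Condition \eqref{S1} forces $B(h^k)>0$. Since $B(h^k)\le\sqrt n\,(1+\|h^k-f^k\|)$, it gives
\begin{equation}\label{descent}
\lambda_k-\lambda_{k+1}>\frac{\theta\lambda_k}{\sqrt n}\,\frac{\|h^k-f^k\|^2}{1+\|h^k-f^k\|},\qquad\text{where }\ \|h^k-f^k\|\ge\underline a\|r^k\|.
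\end{equation}
In an infinite run, $\lambda_k$ therefore decreases strictly to some $\lambda_*>0$, while $r^k\to0$ and $f^{k+1}-f^k\to0$. We put $\eps_k=\lambda_k-\lambda_*$. The letter $C$ denotes constants that may depend on the run but not on $k$.

\subsection*{The Critical Point Property}

In an infinite run, call a set $A$ \emph{tight} if $\cC(A)=\lambda_*$.

\begin{lemma}[Level Sets of the Iterates]\label{lem}
Consider an infinite run that satisfies \eqref{S1}. For all large $k$ the following hold.
\begin{enumerate}
\item[(a)] Every $A\in\cL(f^k)$ has $\cC(A)\ge\lambda_*$. Every nonzero nonnegative combination of the indicators of tight sets in $\cL(f^k)$ is critical.
\item[(b)] The jumps of $f^k$ at its non-tight level sets add up to at most $C\eps_k$, and some level set is tight.
\item[(c)] Every tight $A\in\cL(f^k)$ satisfies $\lambda_kr^k(A)\ge\eps_kb(A)$. In particular $\eps_k\le C\|r^k\|$.
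\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many chains. So for large $k$ we have $\cL(f^j)=\cL(f^k)$ for infinitely many $j$. Let $v^*$ be a limit point of $v^j$ along these indices. Since $\lambda_j(v^j-r^j)\in D^T\cP$ and $r^j\to0$, we get $\lambda_*v^*\in D^T\cP$. For $A\in\cL(f^k)$ we have $v^*(A)=b(A)$, and hence $\Cut(A)\ge\lambda_*v^*(A)=\lambda_*b(A)$. If $u$ is a combination as in (a), then $E(u)=\lambda_*$ and $v^*\in\partial B(u)$ by \eqref{coarea}. So $u$ is critical by \eqref{crit}.

For (b), the coarea formulas give
\[
\sum_{A\in\cL(f^k)}\alpha_A\big(\Cut(A)-\lambda_*b(A)\big)=\eps_kB(f^k)\le\sqrt n\,\eps_k.
\]
The factors in parentheses are nonnegative and range over a finite set, which proves the bound. As $B(f^k)\ge1$, the non-tight sets cannot account for all of $B(f^k)$ once $k$ is large.

For (c), we have $\lambda_kr^k(A)=\lambda_kb(A)-(D^Tp^k)(A)\ge\lambda_kb(A)-\Cut(A)=\eps_kb(A)$.
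\end{proof}

\begin{theorem}[Critical Points and Rate]\label{thm:crit}
Use any of the three stopping conditions. Then either the run ends at a critical point, or the following hold.
\begin{enumerate}
\item[(a)] We have $\eps_k=O(1/k)$, and $f^k$ lies within $O(\eps_k)$ of a critical point in $\Sn$. Every limit point is critical.
\item[(b)] For all large $k$, every best level set $S$ of $f^k$ is critical and has $\cC(S)=\lambda_*$.
\item[(c)] If distinct partitions $\{S,S^c\}$ have distinct values of $\cC$, then $f^k$ converges at the rate $O(1/k)$. This hypothesis holds for all weights outside finitely many hyperplanes.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{descent} and Lemma \ref{lem}(c), there is $c>0$ with $\eps_k-\eps_{k+1}\ge c\,\eps_k^2$ for large $k$. Thus $1/\eps_{k+1}\ge1/\eps_k+c$. Deleting the non-tight terms from the expansion \eqref{coarea} of $f^k$ and applying $N$ produces a critical point within $C\eps_k$ of $f^k$. The critical set is closed in $\Sn$ by \eqref{crit} and compactness. This proves (a). Part (b) follows from Lemma \ref{lem}(a) and (b).

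In (c), the only tight sets are some $S$ and its complement, and a chain contains at most one of them. So $f^k$ is within $C\eps_k$ of $N(\ones_S)$ or of $N(\ones_{S^c})$. Since $f^{k+1}-f^k\to0$, the choice is eventually constant. Finally, distinct partitions of a connected graph cut distinct sets of edges, so their ratios are distinct linear forms in the weights.
\end{proof}

The last argument follows one used in \cite{JSH13} for exact iterations. For integer weights we can make part (b) quantitative, because a small residual then proves exact criticality. The flow network in the next proof is of the kind used for cut improvement in \cite{AL08}.

\begin{lemma}[Exact Criticality from a Small Residual]\label{lem:exact}
Assume that the weights are integers. Let $f$ be non-constant, $\lambda=E(f)$, $v\in\partial B(f)$, $p\in\cP$ and $r=v-D^Tp/\lambda$. If
\begin{equation}\label{exit}
\|r\|<\frac4{\lambda n^{3/2}},
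\end{equation}
then every best level set $S$ of $f$ is critical.
\end{lemma}

\begin{proof}
Changing the signs of $f,v,p$ and complementing $S$ if necessary, we may assume $|S|\le n/2$. Then $v=1$ on $S$. Put $\mu=\cC(S)\le\lambda$. Since $r$ has mean zero and $\Cut(S)\le\lambda n/2$, every $X\subset V$ satisfies
\[
|r(X)|\le\tfrac12\sqrt n\,\|r\|<1/\Cut(S).
\]
Let $j(X)=|X\cap S|-|X\setminus S|$, so that $j(X)\le v(X)$. If $j(X)\ge1$, then
\[
\Cut(X)\ge\lambda\big(v(X)-r(X)\big)>\mu\big(j(X)-1/\Cut(S)\big).
\]
This says that $|S|\Cut(X)>j(X)\Cut(S)-1$. By integrality, $\Cut(X)\ge\mu j(X)$. The same bound is trivial when $j(X)\le0$.

Now join a source to each vertex of $S$, and each vertex of $S^c$ to a sink, by arcs of capacity $\mu$. The cut with $X$ on the source side has capacity $\mu|S|+\Cut(X)-\mu j(X)\ge\mu|S|$. By the max-flow min-cut theorem, some flow saturates all the source arcs. Its restriction $p'\in\cP$ to the graph has $D^Tp'=\mu$ on $S$ and $D^Tp'\in[-\mu,0]$ on $S^c$. Hence $D^Tp'/\mu\in\partial B(\ones_S)$, and \eqref{crit} applies.
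\end{proof}

\begin{theorem}[Time to an Exactly Critical Cut]\label{thm:poly}
Assume that the weights are integers, and let $\Delta$ be the largest weighted degree. Under any of the three stopping conditions, $r^k$ satisfies \eqref{exit} at all but at most
\[
\frac{\Delta^2n^{7/2}}{4\theta\underline a^2}
\]
outer iterations. If the solver is dual FISTA started in $\cP$, and we halt at the first inner iterate that satisfies \eqref{exit}, then the total number of inner iterations is polynomial in $n$, $\Delta$, $1/\theta$ and $1/(1-\theta)$. Thresholding then gives a critical set $S$ with $\cC(S)\le E(f^0)$.
\end{theorem}

\begin{proof}
We have $2/n\le\lambda_k\le\Delta$, since every cut has weight at least one and $T(f)\le\Delta\|f\|_1$. Put $\gamma_k=4/(\lambda_kn^{3/2})$, so that $\gamma_k\le2/\sqrt n<3$. The function $t^2/(1+t)$ is increasing for $t\ge0$. So if $\|r^k\|\ge\gamma_k$, then \eqref{descent} gives
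\[
\lambda_k^2-\lambda_{k+1}^2\ge\lambda_k(\lambda_k-\lambda_{k+1})\ge\frac{\theta\lambda_k^2\underline a^2\gamma_k^2}{4\sqrt n}=\frac{4\theta\underline a^2}{n^{7/2}}.
\]
Summing over $k$ proves the first claim.

Dual FISTA minimizes $F(p)=\frac\lambda2\|g-D^Tp/\lambda\|^2$ over $\cP$. It satisfies
\[
F(p^{(m)})-\min_{\cP} F\le\frac{2\|D\|^2(\operatorname{diam}\cP)^2}{\lambda m^2};
\]
see \cite{BT09}. The left side is at least $\frac\lambda2\|u^{(m)}-H\|^2$, because $H$ is the point of least norm in $g-D^T\cP/\lambda$. With $\|D\|^2\le n$ and $\operatorname{diam}\cP\le n\Delta$, we get $\|u^{(m)}-H\|\le n^{5/2}\Delta/m$.

If $\|H-f\|<\gamma_k/2$, then \eqref{exit} holds once this error is below $\gamma_k/2$. Otherwise $H$ satisfies \eqref{S3}, with $a=1$, by a margin of at least $(1-\theta)\lambda\gamma_k^2/4$. Since $\|H\|\le\|g\|\le1+\sqrt n$, both sides of \eqref{S3} are Lipschitz on the unit ball about $H$, with constants polynomial in $n$ and $\Delta$. In either case the inner loop has polynomial length.
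\end{proof}

\subsection*{Convergence of the Whole Sequence}

When several nested cuts share the ratio $\lambda_*$, the iterates may drift among their combinations. The next assumption prevents this drift from oscillating.

\begin{assumption}\label{A2}{\rm (Complementarity)}
Each inner iterate has $p_e=w_e\operatorname{sign}(Df)_e$ on every edge with $|(Df)_e|>2\|r\|$.
\end{assumption}

Any solver that satisfies Assumption \ref{A1} can be made to satisfy this one too, by post-processing its output. While some edge violates the condition, reset $p_e$ and recompute $r$. Each edge is reset at most once. To see that convergence is preserved, note that $r^{(m)}\to H-f$ gives $\ip{p^{(m)}}{DH}\to T(H)$. Hence $p^{(m)}_e\to w_e\operatorname{sign}(DH)_e$ whenever $(DH)_e\neq0$. As long as $r$ is close to $H-f$, an edge that is reset has $|(Df)_e|>\sqrt2\|H-f\|$, so $(DH)_e$ and $(Df)_e$ have the same nonzero sign. By induction on the resets, each one changes $r$ by $o(1)$ as $m\to\infty$.

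\begin{theorem}[Convergence under the Original Conditions]\label{thm:conv}
Under Assumptions \ref{A1} and \ref{A2}, every infinite run with stopping condition \eqref{S1} or \eqref{S2} converges to a critical point.
\end{theorem}

\begin{proof}
We have no summable bound on the steps. Instead we show that a smoothed version of the sequence solves a fixed differential equation exactly. Put
\[
\phi^k=\frac{Qf^k}{\|Qf^k\|},\qquad \xi^k=\frac{a_kr^k}{\|Qf^k\|},\qquad s_k=\frac{a_k\eps_k}{\lambda_k\|Qf^k\|}.
\]
Then $\phi^{k+1}=(\phi^k+\xi^k)/\|\phi^k+\xi^k\|$, $\xi^k\to0$ and $0<s_k\to0$. Since $f^k=N(\phi^k)$, it suffices by Theorem \ref{thm:crit} to show that $\phi^k$ converges.

Fix $\delta>0$, and let $A$ be a level set of $\phi^k$ with jump at least $\delta$. If $k$ is large, then $A$ is tight by Lemma \ref{lem}(b), and $(D^Tp^k)(A)=\Cut(A)$ by Assumption \ref{A2}. Therefore
\begin{equation}\label{star}
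\xi^k(A)=s_kb(A)\qquad\text{for all such $A$, once }k\ge k(\delta).
\end{equation}

For non-constant $y$, let $\nu(y)$ be the unique mean-zero vector that is constant on each set $\{y=t\}$ and satisfies $\nu(y)(A)=b(A)$ for all $A\in\cL(y)$. It arises by averaging any element of $\partial B(y)$ over the sets $\{y=t\}$. Thus $\nu(y)\in\partial B(y)$ and $0<\|\nu(y)\|\le\sqrt n$. The vectors $\nu(y)/\|\nu(y)\|$ form a finite set $\cF$.

\emph{Smoothing.} Fix $\eta>0$ with $\eta n^{3/2}\le1/8$, and define the nonexpansive map
\[
P_\eta(x)=\arg\min_y\Big\{\eta\sum_{i<j}|y_i-y_j|+\tfrac12\|y-x\|^2\Big\}.
\]
If $y=P_\eta(x)$, then $x_i-y_i=\eta\sum_{j\ne i}\chi_{ij}$, where $\chi_{ij}=-\chi_{ji}\in[-1,1]$ and $\chi_{ij}=1$ when $y_i>y_j$. So $x$ and $y$ have the same mean, and $\|x-y\|\le\eta n^{3/2}$. For $A\in\cL(y)$ we get
\begin{equation}\label{smooth}
x(A)-y(A)=\eta|A||A^c|,\qquad \min_Ax-\max_{A^c}x\ge2\eta.
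\end{equation}
The second statement holds because, for $i\in A$ and $j\notin A$, we have $\chi_{ij}-\chi_{ji}=2$ and $\chi_{il}\ge\chi_{jl}$ for all $l\ne i,j$.

\emph{The differential equation.} Let $\kappa=1/(8\sqrt n)$. Call $[k,l]$ a \emph{window} if $\sum_{j=k}^{l-1}s_j\le\kappa$. On a window put $x^k=\phi^k$ and $x^{j+1}=x^j+\|x^j\|\xi^j$, so that $x^j=\|x^j\|\phi^j$. Traverse the segment from $x^j$ to $x^{j+1}$ at constant speed in time $\|x^j\|s_j$. This gives Lipschitz paths $x(t)$ and $y(t)=P_\eta(x(t))$ on an interval $[0,t_1]$. We claim that if $k$ exceeds a bound that depends on $\eta$ but not on $l$, then
\begin{equation}\label{ode}
\tfrac12\le\|x(t)\|,\ \|y(t)\|\le\tfrac32\qquad\text{and}\qquad \dot y=\nu(y)\quad\text{a.e.}
\end{equation}

Suppose this holds up to the start of the $j$th segment. On that segment, $\|x(t)-x^j\|\le\frac32\|\xi^j\|\le\eta/2$. In particular $y(t)$ is a nonzero vector of mean zero. By \eqref{smooth}, each $A\in\cL(y(t))$ is a level set of $\phi^j$ with jump at least $2\eta/3$. So \eqref{star} gives $\dot x(A)=b(A)$. The set $A$ remains a level set of $y$ at nearby times, and \eqref{smooth} then gives $\dot y(A)=b(A)$. Moreover, the derivative of a Lipschitz function vanishes almost everywhere on its zero set, so $\dot y_i=\dot y_{i'}$ a.e.\ on $\{t:y_i=y_{i'}\}$. Hence $\dot y=\nu(y)$ a.e.\ on the segment. Up to its end, both $x(t)$ and $y(t)$ therefore lie within
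\begin{equation}\label{cauchy}
\tfrac32\sqrt n\sum_{i=k}^{l-1}s_i+2\eta n^{3/2}<\tfrac12
\end{equation}
of $\phi^k$. This proves \eqref{ode} by induction.

If $\sum s_k<\infty$, then $[k,l]$ is a window for all large $k$ and all $l>k$. Since $\eta$ is arbitrary, \eqref{cauchy} shows that $\{\phi^k\}$ is a Cauchy sequence.

\emph{The case $\sum s_k=\infty$.} Split a tail of the sequence into consecutive windows $[k_i,k_{i+1}]$ whose sums lie in $[\kappa/2,\kappa]$. On each of them $\kappa/4\le t_1\le3\kappa/2$. For $z=y/\|y\|$ we have, almost everywhere,
\[
\|y\|\,\dot z=\nu(y)-B(z)z,\qquad \frac{d}{dt}B(z)=\ip{\nu(y)}{\dot z}=\|y\|\,\|\dot z\|^2.
\]
Since $z$ is a unit vector of mean zero, $B(z)\ge1$. Hence $\|\nu(y)-B(z)z\|\ge\frac12\dist(z,\cF)$, and $\|\dot z\|\ge\frac13\dist(z,\cF)$. If $L$ is the length of the path $z$, it follows that
\[
\max_t\dist(z(t),\cF)\le(1+3/t_1)L,\qquad B(z(t_1))-B(z(0))\ge L^2/(2t_1).
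\]
Put $\beta_i=B(\phi^{k_i})$ and $\mu_i=\max_{k_i\le j\le k_{i+1}}\dist(\phi^j,\cF)$. At the nodes of the path, $z$ is within $O(\eta)$ of $\phi^j$, and $\eta$ is arbitrary. So for some $c=c(n)>0$,
\begin{equation}\label{lyap}
\beta_{i+1}-\beta_i\ge c\mu_i^2-o(1)\qquad(i\to\infty).
\end{equation}

We finish with a standard argument for perturbed gradient flows \cite{Ben99}. Suppose that $\beta_i$ does not converge. Choose $\beta\notin B(\cF)$ strictly between its lower and upper limits. Then $\beta_i\ge\beta>\beta_{i+1}$ infinitely often. Along these indices, \eqref{lyap} forces $\beta_i\to\beta$ and $\mu_i\to0$. Thus $\beta\in B(\cF)$, a contradiction. So $\beta_i$ converges, and \eqref{lyap} gives $\mu_i\to0$. Since $\cF$ is finite and $\phi^{k+1}-\phi^k\to0$, the sequence converges.
\end{proof}

\section{A stopping condition which gives a linear rate on every graph}\label{sec:rate}

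We now turn to \eqref{S3}. Assumption \ref{A2} is no longer needed, and we allow the parameter to vary with $k$.

\begin{theorem}[Linear Convergence]\label{thm:rate}
Let the solver satisfy Assumption \ref{A1}, and stop the $k$th inner loop by \eqref{S3} with a parameter $\theta_k\in[\theta,1)$. Then either the run ends at a critical point, or $f^k$ converges to a critical point $f^\infty$ and, for all large $k$,
\[
\eps_{k+1}\le(1-\theta_k)\,\eps_k+C\eps_k^2,\qquad \|f^k-f^\infty\|\le C\eps_k,\qquad\text{where }\eps_k=E(f^k)-E(f^\infty).
\]
In particular $\limsup\eps_{k+1}/\eps_k\le1-\theta$, and the convergence is superlinear if $\theta_k\to1$.
\end{theorem}

\begin{proof}
Consider an infinite run, and let $k$ be large. Lemma \ref{lem} applies because \eqref{S3} implies \eqref{S1}.

\emph{The energies.} Since $r^k$ has mean zero, \eqref{coarea} gives
\begin{equation}\label{expand}
\ip{r^k}{f^k}=\sum_{A\in\cL(f^k)}\alpha_Ar^k(A).
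\end{equation}
Apply Lemma \ref{lem}(c) to the tight sets and Lemma \ref{lem}(b) to the others. Using $\eps_k\le C\|r^k\|$ and $|B(h^k)-B(f^k)|\le C\|r^k\|$, we obtain
\[
\lambda_k\ip{r^k}{f^k}\ge\eps_k\big(B(f^k)-C\eps_k\big)-C\eps_k\|r^k\|\ge\eps_k\big(B(h^k)-C\|r^k\|\big).
\]
On the other hand, \eqref{S3} and $\ip{v^k}{h^k}\le B(h^k)$ give
\begin{equation}\label{strong}
(\eps_k-\eps_{k+1})B(h^k)>\theta_k\lambda_k\big(\ip{r^k}{f^k}+a_k\|r^k\|^2\big).
\end{equation}
For large $k$ we have $1/2\le B(h^k)\le2\sqrt n$. Hence
\begin{equation}\label{contract}
\eps_{k+1}\le\big(1-\theta_k+C\|r^k\|\big)\eps_k.
\end{equation}
Since $r^k\to0$, the errors decay geometrically, and $\sum_{j\ge k}\eps_j\le C\eps_k$. From \eqref{pos} and \eqref{strong} we also get
\begin{equation}\label{small}
0\le\ip{r^k}{f^k}\le C\eps_k,\qquad \|r^k\|^2\le C\eps_k.
\end{equation}

\emph{The iterates.} We undo the normalization. Put $R_0=1$, $R_{k+1}=R_k\|h_0^k\|$ and $x^k=R_kQf^k$. Then $f^k=N(x^k)$ and
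\[
d^k:=x^{k+1}-x^k=R_ka_kr^k.
\]
By \eqref{norms}, $\|x^k\|\le R_k\le\sqrt2\|x^k\|$. By \eqref{small},
\[
0\le\|x^{k+1}\|^2-\|x^k\|^2=R_k^2a_k\big(2\ip{r^k}{f^k}+a_k\|r^k\|^2\big)\le C\eps_k\|x^k\|^2.
\]
So $R_k$ is bounded above and away from zero, and $\|d^k\|$ is comparable to $\|r^k\|$. In particular $\|d^k\|\le C\sqrt{\eps_k}$ is summable. Thus $x^k$ converges to some $x^\infty\ne0$ of mean zero, and $f^k\to f^\infty=N(x^\infty)$. The limit is critical by Theorem \ref{thm:crit}.

\emph{Removing the square root.} Let $\delta_k=\|x^k-x^\infty\|$. We show that one step can reduce $\delta_k$ by at most $C\eps_k$. For large $k$, every level set of $x^\infty$ belongs to $\cL(f^k)$. Let $\alpha^\infty_A$ be the jump of $x^\infty$ at $A$, with $\alpha_A^\infty=0$ if $A\notin\cL(x^\infty)$. Then
\[
\ip{d^k}{x^k-x^\infty}=\sum_{A\in\cL(f^k)}(R_k\alpha_A-\alpha^\infty_A)\,d^k(A).
\]
There are three kinds of terms.
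\begin{itemize}
\item Suppose $\alpha^\infty_A>0$. Then $\alpha_A$ is bounded away from zero, so $A$ is tight. In \eqref{expand} all tight terms are nonnegative, and the others total $O(\eps_k)$. So \eqref{small} gives $0\le r^k(A)\le C\eps_k$. Also, $R_k\alpha_A-\alpha^\infty_A$ is a difference of two entries of $x^k-x^\infty$. The term is therefore at least $-C\eps_k\delta_k$.
\item If $\alpha^\infty_A=0$ and $A$ is tight, the term is nonnegative by Lemma \ref{lem}(c).
\item The non-tight sets have $\alpha_A^\infty=0$, and together they contribute at least $-C\eps_k\|d^k\|$ by Lemma \ref{lem}(b).
\end{itemize}
With $c_k=C\eps_k$, it follows that
\[
\delta_{k+1}^2\ge\delta_k^2+\|d^k\|^2-2c_k(\delta_k+\|d^k\|)\ge(\delta_k-c_k)^2-2c_k^2.
\]
Hence $\delta_k\le\delta_{k+1}+3c_k$. Since $\delta_j\to0$, summation gives $\delta_k\le C\sum_{j\ge k}\eps_j\le C\eps_k$. As $N$ is Lipschitz near $x^\infty$, we get $\|f^k-f^\infty\|\le C\eps_k$. Finally $\|r^k\|\le C(\delta_k+\delta_{k+1})\le C\eps_k$, and inserting this into \eqref{contract} completes the proof.
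\end{proof}

The ratio $1-\theta$ is universal. The constant $C$, and the index from which the estimates hold, depend on the run.

\section{Examples}\label{sec:ex}

The following examples work for every $\theta\in(0,1)$. In each of them $\ip vh=B(h)$ at all tested points, so \eqref{S1} and \eqref{S2} coincide.

\subsection*{ADMM Can Converge to a Non-Critical Point}

Take a star with four leaves and edge weights $(5,3,5,3)$. We consider functions that vanish at the center and list their values at the leaves. Let
\[
v=(1,1,-1,-1),\qquad \psi=(1,-1,-1,1),\qquad f=\tfrac12(v\cos\omega+\psi\sin\omega),\qquad f^*=v/2,
\]
where $\omega>0$ is small. Then $f\in\Sn$, $\partial B(f)=\{v\}$ and $\lambda=E(f)=4+\tan\omega$. Neither $f$ nor $f^*$ is critical, since \eqref{crit} would require a flow of at least $4$ through an edge of weight $3$. The matrix $D^TD$ fixes both $v$ and $\psi$.

Run \eqref{ADMM} from $p^{(0)}=0$ and test its primal iterates $\tilde u^{(m)}$. We treat both natural choices of $z^{(0)}$.
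\begin{itemize}
\item Let $z^{(0)}=0$ and $\rho=2\lambda$, as suggested in \cite{GO09}. Then $\tilde u^{(1)}=(f+v)/3=\frac13f+\frac23f^*$.
\item Let $z^{(0)}=Df$ and $\rho=c\lambda$, where $c=(\sqrt5-1)/2=1/(1+c)$. Then $\tilde u^{(1)}=f+cv$. The two sides of \eqref{S2} are $4c\tan\omega$ and $4\theta\lambda c^2$, so this iterate is rejected. As $\omega\to0$, each $\rho|(D\tilde u^{(1)})_e|$ tends to $5-\sqrt5<3$. Thus $p^{(1)}=\rho D\tilde u^{(1)}$ and $z^{(1)}=0$, which gives $\tilde u^{(2)}=(2c-1)f+(2-2c)f^*$.
\end{itemize}
In both cases we reach $h=\beta f+(1-\beta)f^*$ with a fixed $\beta\in(0,1)$. The left side of \eqref{S2} is then $2(1-\beta)\tan\omega$, and the right side is at most $5(1-\beta)\omega^2$. So $h$ is accepted. The next iterate has the same form as $f$, with $0<\tan\omega'\le\beta\tan\omega$. Hence $f^k$ converges to the non-critical point $f^*$.

ADMM is convergent and its iterates are continuous in the data, so the semigroup assumption of \cite{BLUV13} cannot simply be deleted. The example relies on a coincidence between $\rho$ and the graph, and does not suggest that failure is typical.

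\subsection*{A Continuum of Limit Points, at the Rate $1/k$}

Take the path on four vertices with weights $(1,3,1)$. Here $\min E=1$. Let $f\in\Sn$ satisfy $f_1>f_2>f_3>f_4$, and put $\alpha=f_2-f_3$. Then $v=(1,1,-1,-1)$ and $T(f)=B(f)+\alpha$. So $\lambda=1+\eps$ with $\eps=\alpha/B(f)\in(0,\frac12)$. Orient the edges from $i$ to $i+1$. For $s\in[0,1]$, the flow $p=(1-2s\eps,\ 2+(1-s)\eps,\ 1)$ lies in $\cP$ and gives
\[
r=\frac\eps\lambda\,\zeta(s),\qquad \zeta(s)=(1+2s,\,-s,\,-s,\,-1).
\]
Fix $a\in(0,1]$. The vector $h=f+ar$ is strictly decreasing, has the same middle jump $\alpha$, and satisfies $B(h)=B(f)+2a(1+s)\eps/\lambda$. Condition \eqref{S2} becomes
\[
1+s>\theta a\,(1+2s+3s^2),
\]
which holds on some interval $[0,s_0]$ with $0<s_0\le1$. Along any run of such steps, with parameters $s_k\in[0,s_0]$,
\[
\frac1{\eps_{k+1}}-\frac1{\eps_k}=\frac{2a(1+s_k)}{\lambda_kB(f^k)}\in\Big[\frac{2a}3,\,4a\Big].
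\]
Thus $\lambda_*=1$, and $\eps_k$ is of exact order $1/k$.

Now let $s_k=s(\eps_k)$, where $s:(0,\infty)\to[0,s_0]$ is continuous. Choose $s$ to equal $0$ and $s_0$ alternately on disjoint intervals $[\delta_i,i\delta_i]$ that tend to zero. The vectors $X^k=Qf^k/(f_2^k-f_3^k)$ satisfy $B(X^k)=1/\eps_k$, and $X^{k+1}-X^k$ is a positive multiple of $\zeta(s_k)$. While $\eps_k$ crosses the $i$th interval, these increments all have one direction, and $B(X^k)$ grows by a factor that tends to infinity with $i$. Hence the distinct points $N(\zeta(0))$ and $N(\zeta(s_0))$ are both limit points. Since $f^{k+1}-f^k\to0$, the limit points form a nontrivial continuum.

This step is the first iterate of the Chambolle--Pock method \eqref{CP} with $t_0=a<1$, a small $\sigma_0$, and the feasible dual start $q^{(0)}=p-\sigma_0Df$. For $a=1$ it is also produced by the solver whose iterates are
\[
f,\qquad f+\min\{\eps/\lambda,\ \|H-f\|\}\,\zeta(s(\eps)),\qquad H,\quad H,\quad\dots\qquad(\eps=E(f)-1),
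\]
where the second entry is read as $f$ when $\eps=0$. Indeed $H_1-f_1\ge1-1/\lambda=\eps/\lambda$ for strictly decreasing $f$. This solver is convergent and continuous. It also has the semigroup property: if $H=f$ the sequence is constant, and otherwise $\eps>0$ and $f$ does not recur. So the continuum alternative of \cite{BLUV13} occurs under all three assumptions made there.

\subsection*{The Ratio $1-\theta$ Is Attained}

On the same path, let $\eps\le2/5$. Use a solver whose first iterate has $a=1$ and $p=(1,\ 2+\eps+\lambda\theta\alpha/2,\ 1)$, and whose later iterates equal $H$. This $p$ lies in $\cP$ because $\alpha\le2\eps$, and it gives
\[
r=\frac\eps\lambda(1,0,0,-1)-\frac{\theta\alpha}2(0,1,-1,0).
\]
The vector $h=f+r$ is strictly decreasing, with middle jump $(1-\theta)\alpha$. Every decreasing $u$ satisfies $T(u)-\ip{D^Tp}u=(3-p_2)(u_2-u_3)$. By \eqref{pos}, therefore,
\[
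T(h)-\ip{D^Tp}h=(1-\theta)\lambda\ip rf<(1-\theta)\lambda\ip rh.
\]
This is \eqref{gapform}, so the step passes \eqref{S3}. Along the resulting run $r^k\to0$, which forces $\lambda_*=1$. Finally,
\[
\frac{\eps_{k+1}}{\eps_k}=(1-\theta)\frac{B(f^k)}{B(h^k)}\longrightarrow1-\theta.
\]

\end{document}
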